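# The Exact Minimax Rate of Memoryless Supervisory Stepsize Rules for Consensus Optimization

Claude

*Autonomous unpublished manuscript*

We study how well a supervisor can control the stepsize of consensus optimization when it sees only the current gradients of the agents. The objective functions are smooth and convex, the initial distance and the agents' gradients at the optimum are bounded, and the Perron matrix is positive semidefinite and differs from exact averaging. We prove that every bounded rule of this kind has worst-case error at least $(c-o(1))k^{-1/2}$ for infinitely many iterations $k$, and we determine the best constant $c$ for every connected network. A capped version of the gradient-agreement rule of Kusunoki, Hayashi, Hatanaka and Tatsumi approaches this constant, whereas a diminishing rule attains $O(k^{-2/3}\log k)$. Moreover, on a four-cycle with a small spectral gap, we construct strongly convex problems on which their rule cycles forever, once its scale factor exceeds an absolute constant times the gap divided by the smoothness constant.

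## 1. Introduction

In consensus optimization, agents on a network minimize the mean of their objective functions by alternating local averaging and local gradient steps [2]. The gradients of the individual agents need not vanish at the optimum, so the stepsize must in general tend to zero. The usual solution is a diminishing schedule, which cannot react to a disturbance.

Kusunoki et al. [1] replaced the schedule by feedback. Their supervisor measures an agreement degree $\beta_k\in[0,1]$ of the current gradients and broadcasts the stepsize $\alpha\beta_k$. They proved convergence for a strongly convex mean and small $\alpha$, under two assumptions on the trajectory. In their experiments, a larger $\alpha$ was faster, and the rule outperformed diminishing rules. This raises two questions. Could some other function of the current gradients do better? How large can $\alpha$ be?

We answer the first question for the worst-case error $E_k$ of the average state. Suppose that the functions are convex with $\Lambda$-Lipschitz gradients, that their gradients at the optimum have root mean square at most $G$, and that the initial distance is at most $R$. For every connected network whose Perron matrix is positive semidefinite and differs from exact averaging, we prove

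$$
\inf_S\ \limsup_{k\to\infty}\sqrt{k}\,E_k=\sqrt{\tfrac{2}{27}\,\chi\Lambda GR^3}.
$$

The infimum is over all bounded nonnegative functions $S$ of the current gradients, with no continuity or symmetry assumed. The network constant $\chi$ is given by a semidefinite program. The infimum is approached by the rule of [1] with a small cap on the stepsize, as $\alpha$ increases to $2/(\chi\Lambda)$. Above this value of $\alpha$, the worst-case error of the rule does not tend to zero, with or without the cap.

For the second question, we also give periodic counterexamples on a four-cycle with a small spectral gap. They have condition number at most 3 and satisfy both assumptions of [1].

The closest earlier lower bound that we know is due to Jakovetić et al. [3]. It has order $k^{-2/3}$ and concerns stepsizes proportional to a power of $k$. Koloskova et al. [4] obtained the same exponent as an upper bound for a time-averaged error, using a constant stepsize tuned to the horizon. Our lower bound is polynomially larger and covers a whole class of feedback laws. Recent lower bounds for centralized gradient descent [5,6] concern predetermined stepsizes. The quantity $\beta_k^{-2}$ is a normalized gradient diversity [7], which has been used to scale stochastic gradient steps [8]. Adaptive methods that store additional variables, such as [9], are outside our class.

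Section 2 fixes the setting, and Section 3 introduces the network constant. Section 4 proves the minimax formula and compares it with a diminishing rule. Section 5 constructs the periodic examples, and Section 6 discusses the scope of the results.

## 2. Consensus Optimization and Memoryless Stepsize Rules

### 2.1 Problem Class and Algorithm

The agents $1,\dots,n$ minimize $f=\frac1n\sum_i f_i$, where each $f_i:\mathbb R^m\to\mathbb R$ is convex and has a $\Lambda$-Lipschitz gradient. We call $X=(x_1,\dots,x_n)\in(\mathbb R^m)^n$ a *stack*, and write

$$
\langle X,Y\rangle=\frac1n\sum_i x_i^\top y_i,\qquad \|X\|=\langle X,X\rangle^{1/2},\qquad \|X\|_1=\frac1n\sum_i\|x_i\|.
$$

The mean of $X$ is $\bar x$, and $X_\perp=(x_i-\bar x)_i$. Matrices of order $n$ act on the agent index.

The communication graph is undirected and connected. Its Laplacian $L$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n=0$, and the Perron matrix is $P=I-rL$. The following assumption holds throughout.

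**Assumption 1** $0<r\le1/\lambda_1$, and $q:=1-r\lambda_{n-1}>0$.

Thus $P$ is positive semidefinite and doubly stochastic. The condition $q>0$ excludes only exact averaging. The algorithm of [1] is

$$
\hat X^k=PX^k,\qquad g_i^k=\nabla f_i(\hat x_i^k),\qquad X^{k+1}=\hat X^k-s_kg^k. \tag{1}
$$

Fix $\Lambda,G,R>0$. An *instance* consists of a dimension $m$, functions $f_i$ as above, and initial states, such that some minimizer $x^*$ of $f$ satisfies

$$
\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le G^2,\qquad \frac1n\sum_i\|x_i^0-x^*\|^2\le R^2.
$$

As in [1], the initial states may disagree. We use the notation

$$
e_k=f(\bar x^k)-f(x^*),\quad d_k=\|\bar x^k-x^*\|,\quad \delta_k=\|\hat X^k_\perp\|,\quad u_k=\|\bar g^k\|,\quad N_k=\|g^k\|.
$$

For a given stepsize rule, $E_k$ is the supremum of $e_k$ over all instances.

### 2.2 Memoryless Rules

A *memoryless rule* is $s_k=S(g^k)$, where $S:(\mathbb R^m)^n\to[0,\infty)$ is a bounded function for each $m$. It may depend on $P,\Lambda,G,R$, on the labels of the agents and on the coordinates. An example is

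$$
s_k=\min\{\alpha\beta_k,\epsilon\},\qquad \beta_k=u_k/N_k, \tag{2}
$$

with $\beta_k=0$ if $N_k=0$. For $\epsilon=\alpha$, this is the rule of [1].

If $g\mapsto S(g)g$ is continuous, as it is for (2), then $E_k$ is unchanged when we admit only strongly convex functions. Indeed, we can replace $f_i$ by $(1-\sigma/\Lambda)f_i+\frac\sigma2\|\cdot-x^*\|^2$ and let $\sigma\downarrow0$. For such rules, $E_k$ is therefore the best guarantee in the strongly convex setting of [1] that does not depend on the modulus $\sigma$.

## 3. Gain of the Perron-matrix Update

A persistent difference between the agents' steps produces a persistent disagreement. This section measures that effect. Let

$$
Q=P-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad K=\sum_{t\ge1}Q^t=Q(I-Q)^{-1},\qquad \chi=\sup_{\|V\|\le1}\|KV\|_1,
$$

where the supremum is over stacks of all dimensions. We define

$$
\alpha^*=\frac{2}{\chi\Lambda},\qquad A(\alpha)=\sqrt{\frac{4GR^3}{27\alpha}}.
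$$

**Proposition 1** We have

$$
\chi^2=\max\{\tfrac1n\operatorname{tr}(K^2\Sigma)\mid \Sigma\succeq0,\ \Sigma_{ii}=1\text{ for all }i\}.
$$

There are unit vectors $w_1,\dots,w_n\in\mathbb R^n$ with $\|KW\|=\chi$. Moreover, $0<\chi\le q/(1-q)$, and the upper bound is attained by vertex-transitive graphs.

(Proof) The norm $\|KV\|_1$ is the maximum of $\langle W,KV\rangle$ over stacks $W$ of unit vectors. Hence $\chi=\sup_W\|KW\|$. If $\Sigma$ is the Gram matrix of $W$, then $\|KW\|^2=\frac1n\operatorname{tr}(K^2\Sigma)$. This proves the first two claims. The bounds hold because $K$ has spectral norm $q/(1-q)>0$. For a vertex-transitive graph, the projector onto the $q$-eigenspace of $P$ has a constant diagonal, and a multiple of it attains the upper bound. ∎

Next, we collect the effects of disagreement on the gradients. Inequality (4) says that $\bar g^k$ is an inexact oracle in the sense of [10], a viewpoint also used in [3].

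**Proposition 2** If $g_i=\nabla f_i(x_i)$ and $g_i'=\nabla f_i(y_i)$, then

$$
\|\bar g-\bar g'\|\le\tfrac\Lambda2\|X_\perp-Y_\perp\|_1+\Lambda\|\bar x-\bar y\|. \tag{3}
$$

Along (1), there are affine functions $l_k$ with gradient $\bar g^k$ such that, for all $x$,

$$
0\le f(x)-l_k(x)\le\tfrac\Lambda2(\|x-\bar x^k\|^2+\delta_k^2), \tag{4}
$$

$$
f(x)\ge f(\bar x^k)+(\bar g^k)^\top(x-\bar x^k)-\tfrac\Lambda2\delta_k^2. \tag{5}
$$

Furthermore,

$$
\|\nabla f(\bar x^k)\|\le\sqrt{2\Lambda e_k},\qquad N_k\le G+\sqrt{2\Lambda e_k}+\Lambda\delta_k. \tag{6}
$$

(Proof) By cocoercivity, $x\mapsto\nabla f_i(x)-\frac\Lambda2x$ is $\frac\Lambda2$-Lipschitz. Averaging gives $\|\bar g-\bar g'-\frac\Lambda2(\bar x-\bar y)\|\le\frac\Lambda2\|X-Y\|_1$, and (3) follows.

For (4), let $l_k$ be the mean of the linearizations of $f_i$ at $\hat x_i^k$, and use convexity and smoothness. Applying (4) at $x$ and at $\bar x^k$ gives (5). Finally, (6) follows from the standard inequality $\frac1n\sum_i\|\nabla f_i(\bar x^k)-\nabla f_i(x^*)\|^2\le2\Lambda e_k$. ∎

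## 4. Worst-case Analysis of Memoryless Rules

### 4.1 Lower Bound

A small mean gradient may indicate a long gentle slope, where the supervisor should take a long step. It may also be caused by disagreement near the optimum, where a long step creates more disagreement. A memoryless supervisor cannot tell these situations apart. We begin with the slope, using a Huber function as in the worst-case examples of [11].

**[Lemma 1]** Suppose that a memoryless rule satisfies $\limsup_k\sqrt k\,E_k<A(\alpha)$ for some $\alpha>0$. Then there is $u_*>0$ such that

$$
S(g)\ge\frac\alpha G\|\bar g\|\quad\text{whenever }\|g_\perp\|\le G\text{ and }\|\bar g\|\le u_*. \tag{7}
$$

(Proof) Otherwise there are stacks $g$ with $\|g_\perp\|\le G$, with $u=\|\bar g\|>0$ arbitrarily small, and with $s=S(g)<\alpha u/G$. Put $w=\bar g/u$ and $t_+=\max\{t,0\}$, and consider

$$
f_i(x)=(g_i-\bar g)^\top x+\int_0^{w^\top x}\min\{\Lambda t_+,u\}\,dt,\qquad x_i^0=Rw.
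$$

This is an instance with $x^*=0$. As long as every agent has $w^\top\hat x_i\ge u/\Lambda$, the gradient stack is exactly $g$, and

$$
\hat x_i^k=(R-ksu)w-s\sum_{t=1}^k(Q^tg)_i.
$$

The last term has norm at most $\sqrt n\,\alpha uq/(1-q)$. Let $k_u=\lfloor RG/(3\alpha u^2)\rfloor$, so that $k_usu\le R/3$. For small $u$, induction shows that the formula holds up to time $k_u$. Hence

$$
E_{k_u}\ge\frac{2Ru}{3}-\frac{u^2}{2\Lambda}.
$$

As $u\to0$, we obtain $\sqrt{k_u}\,E_{k_u}\ge A(\alpha)-o(1)$, which is a contradiction. ∎

The next lemma shows that the supervisor must stop when the gradients cancel.

**[Lemma 2]** Suppose that a memoryless rule satisfies $E_k\to0$. If $\bar v=0$, $\|V\|\le G$ and $KV\ne0$, then $S(-V)=0$.

(Proof) Suppose $s=S(-V)>0$. Let $Y=KV$, and choose $j$ with $\|y_j\|$ maximal. For $t\in(0,s]$, define the halfspace $H=\{x\mid y_j^\top x\ge t\|y_j\|^2\}$. Let $f_i(x)=-v_i^\top x$, and add $\frac\Lambda2\operatorname{dist}(x,H)^2$ to $f_j$. With $X^0=t(I-Q)^{-1}V$ and $x^*=ty_j$, this is an instance if $t$ is small.

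While the gradient stack is $-V$, we have $\hat X^k=sY-(s-t)P^kY$. The vector $(P^kY)_j$ is a convex combination of the $y_i$, so $\hat x_j^k\in H$. By induction, the gradient stack is always $-V$. Hence $\bar x^k=0\notin H$ for all $k$, and $e_k$ is a positive constant. This contradicts $E_k\to0$. ∎

The following lemma is the central step. We build an unstable optimum, using an argument of Chetaev type [12], and we add a coordinate that triggers the instability at a prescribed late time.

**[Lemma 3]** If a memoryless rule satisfies (7) for some $\alpha>\alpha^*$ and $u_*>0$, then $E_k\not\to0$.

(Proof) Suppose $E_k\to0$. First, we choose the parameters. Take $W$ from Proposition 1, and put $V=G'KW/\chi$ with $0<G'<G$. Then $\bar v=0$, $\|V\|=G'$ and $\langle W,KV\rangle=G'\chi$.

For $\vartheta>1$, let $M=(\vartheta I-P)^{-1}$. As $\vartheta\downarrow1$, we have $MPV\to KV$. Since $\alpha\chi\Lambda>2$, we can fix $a\in(0,\Lambda/2)$, $G'<G$ and $\vartheta>1$ with

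$$
a\langle W,MPV\rangle>G/\alpha.
$$

We work with $x=(y,z,p)\in\mathbb R^n\times\mathbb R\times\mathbb R$. Let $\bar s>0$ be a bound for $S$ in this dimension, and define

$$
\mu=\min\{\Lambda-2a,1/\bar s\},\quad b_i=(aw_i,a+\mu,0),\quad \ell(X)=\langle B,MX\rangle,\quad g_i^*=(-v_i,0,0).
$$

Note that $-\ell(Pg^*)=a\langle W,MPV\rangle$. Fix $\varepsilon>0$ so small that $\|g-g^*\|\le4\varepsilon$ implies

$$
\|g_\perp\|\le G,\qquad \|\bar g\|\le u_*,\qquad -\ell(Pg)>G/\alpha. \tag{8}
$$

Next, we define the instance. Let $h(t)=\int_0^t\min\{a\tau_+,\varepsilon\}\,d\tau$. Choose $\xi$ and $j$ with $P\xi=q\xi$, $\max_i|\xi_i|\le R/2$ and $\xi_j>0$. Given any integer $k_0\ge1$, put $p^*=q^{k_0}\xi_j$ and

$$
f_i(y,z,p)=-v_i^\top y+h(w_i^\top y+z)+\tfrac\mu2z^2+\mathbf 1_{\{i=j\}}h(p^*-p),\qquad x_i^0=(0,0,\xi_i).
$$

Since $2a+\mu\le\Lambda$, this is an instance with $x^*=(0,0,p^*)$. Its gradient stack at $x^*$ is $g^*$, and $e_k\ge\frac\mu2(\bar z^k)^2$.

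We have $0\le h'\le\varepsilon$ and $s_k\mu\le1$. The stack of $z$-coordinates therefore satisfies $\|z^{k+1}\|\le(1-s_k\mu)\|z^k\|+s_k\varepsilon$, so $\mu\|z^k\|\le\varepsilon$. It follows that $\|g^k-g^*\|\le(\sqrt2+2)\varepsilon$. Thus (7) and (8) apply at every iteration, and $\|\hat X^k\|=O(k)$.

For $k<k_0$, we have $\hat p_j^k=q^{k+1}\xi_j\ge p^*$ and $g^k=g^*$, so $s_k=0$ by Lemma 2. At time $k_0$, the $p$-component of the mean gradient is nonzero. Hence $s_{k_0}>0$, while $\ell(\hat X^{k_0})=0$.

Now we prove instability. The identity $MP=\vartheta M-I$ gives

$$
\ell(\hat X^{k+1})=\vartheta\,\ell(\hat X^k)-\langle B,\hat X^k\rangle-s_k\ell(Pg^k). \tag{9}
$$

Call $k$ *saturated* if $a(w_i^\top\hat y_i^k+\hat z_i^k)>\varepsilon$ for some $i$. Suppose that $k$ is not saturated. Since $h'(t)\ge at$ for $at\le\varepsilon$, the $z$-component of $\bar g^k$ is at least $\langle B,\hat X^k\rangle$. Therefore

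$$
\langle B,\hat X^k\rangle\le u_k\le Gs_k/\alpha.
$$

By (8) and (9), we get $\ell(\hat X^{k+1})\ge\vartheta\,\ell(\hat X^k)$, with strict inequality if $s_k>0$. If no $k\ge k_0$ were saturated, $\ell(\hat X^k)$ would grow exponentially. This is impossible, because $\|\hat X^k\|=O(k)$.

Take a saturated $k\ge k_0$. The $z$-component of $\bar g^k$ is at least $\varepsilon/n-\mu|\bar z^k|$. By (7),

$$
|\bar z^k|\ge\frac{\varepsilon}{2n\mu}\qquad\text{or}\qquad \bar z^k-\bar z^{k+1}\ge\frac\alpha G\Big(\frac{\varepsilon}{2n}\Big)^2.
$$

In both cases, $\max\{E_k,E_{k+1}\}$ exceeds a positive number that is independent of $k_0$. This contradicts $E_k\to0$. ∎

**[Theorem 1]** Under Assumption 1, every memoryless rule satisfies

$$
\limsup_{k\to\infty}\sqrt k\,E_k\ge A(\alpha^*).
$$

Moreover, the rule (2) with $\alpha>\alpha^*$ and any $\epsilon>0$ satisfies $E_k\not\to0$.

(Proof) If the inequality fails, Lemma 1 gives (7) for some $\alpha>\alpha^*$. Since $E_k\to0$ in this case, Lemma 3 gives a contradiction. For the second claim, $N_k^2=u_k^2+\|g^k_\perp\|^2$ shows that (2) satisfies (7) with any $\alpha'\in(\alpha^*,\alpha)$ in place of $\alpha$. ∎

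### 4.2 Matching Upper Bound

Fix $\alpha_0\in(0,\alpha^*)$, and put $\theta=\alpha_0/\alpha^*<1$. We consider (2) with $0<\alpha\le\alpha_0$ and sufficiently small $\epsilon$. In Lemmas 4 and 5, the positive constants $c,C$, the other constants, and the required smallness of $\epsilon$ depend only on $P,\Lambda,G,R,\alpha_0$.

To reach the exact threshold $\alpha^*$, we apply a small-gain argument to the *increments* of the disagreement.

**[Lemma 4]** There are $\theta',\nu\in(0,1)$ such that

$$
\|\bar g^k-\nabla f(\bar x^k)\|\le\theta'u_k+C\nu^k,\qquad \delta_k\le C(\min\{u_k,\epsilon N_k\}+\nu^k). \tag{10}
$$

(Proof) Let $Z^k=X_\perp^k-X_\perp^{k+1}$ and $\Delta^k=s_{k+1}g^{k+1}-s_kg^k$. From (1),

$$
\hat X_\perp^k=K(Z^k-s_kg^k),\quad \hat X_\perp^k-\hat X_\perp^{k+1}=K(I-Q)Z^k,\quad Z^{k+1}=QZ^k+\Delta_\perp^k. \tag{11}
$$

Put $t_k=\|(I-Q)Z^k\|$ and $\omega_k=\langle Z^k,(I-Q)Z^k\rangle^{1/2}$. Then $\sqrt{1-q}\,\omega_k\le t_k\le\omega_k$. For each eigenvalue $p\in[0,1)$ of $Q$, convexity gives $(pz+d)^2\le pz^2+d^2/(1-p)$. Applying this in an eigenbasis, we obtain

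$$
\omega_{k+1}^2\le\omega_k^2-t_k^2+\|\Delta^k\|^2. \tag{12}
$$

By (3), (11) and $\|\bar x^{k+1}-\bar x^k\|\le\epsilon u_k$,

$$
|u_{k+1}-u_k|\le\tfrac12\chi\Lambda t_k+\Lambda\epsilon u_k,\qquad \|g^{k+1}-g^k\|\le C(t_k+\epsilon u_k). \tag{13}
$$

The stack $s_kg^k$ has length $\min\{\alpha u_k,\epsilon N_k\}$, and its unit direction changes by at most $2\|g^{k+1}-g^k\|/N_k$. Therefore

$$
\|\Delta^k\|\le\alpha|u_{k+1}-u_k|+3\epsilon\|g^{k+1}-g^k\|\le(\theta+C\epsilon)t_k+C\epsilon u_k.
$$

The first inequality is immediate if one of the two gradient stacks is zero.

For small $\epsilon$, the coefficient $\theta+C\epsilon$ is at most $\theta_1=(1+\theta)/2$, so $\|\Delta^k\|^2\le\theta_1t_k^2+C\epsilon^2u_k^2$. Substitution into (12) gives

$$
\omega_{k+1}\le\nu_0\omega_k+C_1\epsilon u_k,\qquad \nu_0=\sqrt{1-(1-\theta_1)(1-q)}.
$$

Let $\nu=(1+\nu_0)/2$ and $C_2=2C_1/(1-\nu)$. By (13), $u_{k+1}\ge(1-\Lambda\epsilon)u_k-\frac12\chi\Lambda\omega_k$. Hence, for small $\epsilon$,

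$$
\omega_{k+1}-C_2\epsilon u_{k+1}\le\nu(\omega_k-C_2\epsilon u_k).
$$

Since $\omega_0\le R+\epsilon(G+\Lambda R)$, we conclude that $\|Z^k\|\le C(\epsilon u_k+\nu^k)$.

The first identity in (11) now gives the bound on $\delta_k$. It also gives $\|\hat X_\perp^k\|_1\le\chi(\alpha u_k+\|Z^k\|)$. The remaining bound follows from (3), applied to $\hat X^k$ and the constant stack $\bar x^k$. ∎

**[Lemma 5]** We have $e_k\le C$, $N_k\le C$, and

$$
e_{k+1}\le e_k-cs_ku_k^2+C\epsilon\nu^k, \tag{14}
$$

$$
N_k\le G+C(\sqrt{e_k}+\nu^k), \tag{15}
$$

$$
d_k^2+\sum_{j<k}s_je_j\le R^2+C\epsilon. \tag{16}
$$

(Proof) Smoothness and (10) give

$$
e_{k+1}\le e_k-s_k(1-\theta'-\Lambda\epsilon/2)u_k^2+Cs_k\nu^ku_k,
$$

and Young's inequality yields (14). Thus $e_k\le C$ and

$$
\sum_{j\ge k}s_ju_j^2\le C(e_k+\epsilon). \tag{17}
$$

By (6) and (10), both $u_k$ and $\delta_k$ are at most $C(\sqrt{e_k}+\nu^k)$. This proves (15) and $N_k\le C$.

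By (5),

$$
d_{k+1}^2\le d_k^2-2s_ke_k+\Lambda s_k\delta_k^2+s_k^2u_k^2. \tag{18}
$$

Here $\Lambda\delta_k^2\le C\min\{u_k^2,\epsilon^2\}+C\nu^k$. The terms $s_k^2u_k^2$ and $Cs_k\nu^k$ have total at most $C\epsilon$. Before the first index with $e_k<\epsilon$, we bound the remaining term by $C\epsilon^2s_k\le s_ke_k$. From that index on, its total is at most $C\epsilon$ by (17). Summing (18) proves (16). ∎

The relative error in (10) can be close to 1, so (14) alone loses a constant factor. We recover the sharp constant by measuring progress with a Moreau envelope, a device borrowed from [13].

**[Theorem 2]** Suppose that Assumption 1 holds and $0<\alpha_0<\alpha^*$. There are $\epsilon_0,C>0$, depending only on $P,\Lambda,G,R,\alpha_0$, such that the rule (2) with $0<\alpha\le\alpha_0$ and $0<\epsilon\le\epsilon_0$ satisfies

$$
\limsup_{k\to\infty}\sqrt k\,E_k\le(1+C\epsilon)A(\alpha).
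$$

(Proof) Fix $\kappa\in(0,1)$ and $0<A_0<A_1<\limsup_k\sqrt k\,E_k$. For arbitrarily large $T$, there is an instance with $e_T\ge A_1/\sqrt T$. Below, $c$, $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters, but are uniform in the instance and in $k$.

First, we bound the stepsize from below. For $\kappa T/2\le k\le T$, (14) gives $e_k\ge A_0/\sqrt T$, while $\nu^k$ is exponentially small. Since $\|\nabla f(\bar x^k)\|\ge e_k/d_k$, (10) and (16) give $u_k\ge ce_k$. We also have $s_k\ge\min\{\alpha,\epsilon\}u_k/N_k\ge cu_k$. The terms $\nu^k$ can therefore be absorbed, and

$$
\delta_k+\|\nabla f(\bar x^k)\|=O(u_k),\qquad e_{k+1}\le e_k-cs_ku_k^2.
$$

In this range, $e_k$ decreases and $s_ke_k\ge ce_k^2$. Let $\mathcal I$ be the set of integers in $[\kappa T,T)$. By (16),

$$
A_1T^{-1/2}\le e_k=O(T^{-1/2})\quad(k\in\mathcal I),\qquad \sum_{k\in\mathcal I}s_ku_k^2=O(T^{-1/2}). \tag{19}
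$$

Call $k\in\mathcal I$ *regular* if $u_k\le T^{-2/5}$. Since $s_ku_k^2\ge cu_k^3$, only $O(T^{7/10})$ indices in $\mathcal I$ are not regular. At a regular index, (5) gives $u_kd_k\ge(1-o(1))e_k$, and (15) gives $N_k\le G+o(1)$. Since $u_k=o(1)$, we obtain

$$
s_k\ge(1-o(1))\frac{\alpha e_k}{Gd_k},\qquad d_k\ge cT^{-1/10}. \tag{20}
$$

Next, put $\mu=T^{1/4}$ and $\tilde f(x)=\min_y\{f(y)+\|y-x\|^2/(2\mu)\}$. This function is convex, has a $1/\mu$-Lipschitz gradient, and satisfies

$$
f-\tfrac\mu2\|\nabla f\|^2\le\tilde f\le f,\qquad \min\tilde f=\tilde f(x^*)=f(x^*).
$$

Let $p_k=\nabla\tilde f(\bar x^k)$ and $y_k=\bar x^k-\mu p_k$, so that $p_k=\nabla f(y_k)$. Convexity gives $f(\bar x^k)\ge f(y_k)+\mu\|p_k\|^2$. Adding (5) at $x=y_k$, we find

$$
p_k^\top\bar g^k\ge\|p_k\|^2-\Lambda\delta_k^2/(2\mu).
$$

Write $\tilde e_k=\tilde f(\bar x^k)-f(x^*)$. Since $\|p_k\|\ge\tilde e_k/d_k$, smoothness of $\tilde f$ gives

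$$
\tilde e_{k+1}\le\tilde e_k-s_k\tilde e_k^2/d_k^2+O(s_ku_k^2/\mu).
$$

Let $b_k=\sqrt T\,\tilde e_k$. These numbers are bounded on $\mathcal I$, and $b_k\ge A_1-O(T^{-1/20})$ at regular indices. Combining the last inequality with (18)–(20), we obtain

$$
b_{k+1}\le b_k-h_k\frac{b_k^3}{d_k^3}+\varrho_k,\qquad d_{k+1}^2\le d_k^2-2h_k\frac{b_k^2}{d_k}+\varrho_k. \tag{21}
$$

Here $h_k=(1-o(1))\alpha/(GT)$ at regular indices and $h_k=0$ otherwise. The errors $\varrho_k\ge0$ have total $O(T^{-1/4})$ over $\mathcal I$.

Finally, define

$$
\psi(b)=\begin{cases}0,&b\le A_0,\\ (b-A_0)/b^3,&A_0\le b\le\frac32A_0,\\ 4/(27A_0^2),&b\ge\frac32A_0.\end{cases}
$$

This function is nondecreasing and Lipschitz. On $(A_0,\infty)$, it is continuously differentiable and satisfies $3b^2\psi+b^3\psi'\ge1$. Put $U_k=d_k^3\psi(b_k)$, which is a nondecreasing and locally Lipschitz function of $(d_k^2,b_k)$. At a regular index, $t=h_k/d_k^3$ is $O(T^{-7/10})$, and

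$$
d_k^3(1-2tb_k^2)^{3/2}\psi(b_k-tb_k^3)\le U_k-(1-o(1))h_k.
$$

Thus (21) gives $U_{k+1}\le U_k-(1-o(1))h_k+O(\varrho_k)$ for all $k\in\mathcal I$. We sum over $\mathcal I$, use $U_T\ge0$ and (16), and let $T\to\infty$. The result is

$$
(1-\kappa)\frac\alpha G\le\frac{4(R^2+C\epsilon)^{3/2}}{27A_0^2},
$$

with the constant $C$ of (16). Letting $\kappa\downarrow0$ and increasing $A_0$ to the upper limit completes the proof. ∎

Taking $\epsilon=\alpha$ shows that Theorem 2 covers the original rule of [1] for small $\alpha$. Letting first $\epsilon\downarrow0$ and then $\alpha=\alpha_0\uparrow\alpha^*$, and using Theorem 1, we obtain the minimax formula.

**[Corollary 1]** Under Assumption 1, the infimum over all memoryless rules is

$$
\inf_S\ \limsup_{k\to\infty}\sqrt k\,E_k=\sqrt{\tfrac2{27}\,\chi\Lambda GR^3}.
$$

### 4.3 Comparison with a Diminishing Rule

The exponent $2/3$ is known for scheduled stepsizes [3,4]. To compare the rules under exactly the same error measure, we include a last-iterate bound. Its proof follows the suffix-averaging technique of [14].

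**Proposition 3** Under Assumption 1, if $a>0$ is sufficiently small, the rule $s_k=a(k+1)^{-1/3}$ satisfies $E_k=O(k^{-2/3}\log k)$.

(Proof) For $s_k\le1/\Lambda$, (4) implies, for every $x$,

$$
2s_k\big(f(\bar x^{k+1})-f(x)\big)\le\|\bar x^k-x\|^2-\|\bar x^{k+1}-x\|^2+\Lambda s_k\delta_k^2.
$$

Fix $T\ge1$. With sums over $j\le k<T$, put $\tau_j=\sum s_k$, $m_j=\tau_j^{-1}\sum s_ke_{k+1}$ and $\varepsilon_j=\frac\Lambda2\sum s_k\delta_k^2$. The choices $x=x^*$ and $x=\bar x^j$ give

$$
m_0\le(R^2/2+\varepsilon_0)/\tau_0,\qquad m_j\le e_j+\varepsilon_j/\tau_j.
$$

Since $\tau_{j-1}m_{j-1}=s_{j-1}e_j+\tau_jm_j$, we get $m_j\le m_{j-1}+\varepsilon_j(\tau_j^{-1}-\tau_{j-1}^{-1})$. Hence

$$
e_T=m_{T-1}\le\frac{R^2}{2\tau_0}+\frac\Lambda2\sum_{k<T}\frac{s_k\delta_k^2}{\tau_k}.
$$

Let $M_T=\max_{k<T}N_k$. The formula $\hat X_\perp^k=Q^{k+1}X^0-\sum_{j<k}s_jQ^{k-j}g^j$ gives $\delta_k\le C(R+aM_T)(k+1)^{-1/3}$ for $k\le T$, with $C$ independent of $a$. Using $\tau_k\ge a(T-k)T^{-1/3}$, we obtain

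$$
e_T\le\Big(\frac{R^2}{2a}+C(R+aM_T)^2\log(2T)\Big)T^{-2/3}.
$$

By (6), $N_T\le C_a+CaM_T$, where $C_a$ is independent of $T$ and of the instance. If $Ca\le1/2$, then $M_T$ is uniformly bounded, and the claim follows. ∎

## 5. Periodic Examples with Strongly Convex Functions

The instance in Lemma 3 depends on the time at which it fails. In this section, we construct a single well-conditioned problem on which the iteration never converges. The construction applies to general functions $\varphi(\beta_k)$ of the agreement degree.

We use the four-cycle, whose spectral gap is $\gamma=1-q=2r$. By Proposition 1, $\alpha^*=2\gamma/((1-\gamma)\Lambda)$. As in [15], we first prescribe a cycle and then interpolate an objective function. We need the following special case of a known theorem.

**[Lemma 6]** [16] Let $M>0$, and let finitely many points $v$ be given, each with a vector $\zeta$. Suppose that every two pairs $(v,\zeta)$ and $(v',\zeta')$ satisfy

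$$
\tfrac12|(\zeta+\zeta')^\top(v-v')|\le\tfrac M4\|v-v'\|^2-\tfrac1{4M}\|\zeta-\zeta'\|^2.
$$

Then some function $\Psi$ on the whole space, with an $M$-Lipschitz gradient, has $\Psi(v)=0$ and $\nabla\Psi(v)=\zeta$ at all the given points.

The next lemma shows that two modes of $P$ together record the phase of a periodic burst of steps.

**[Lemma 7]** There are absolute constants $\kappa\in(0,1/4)$ and $\gamma_0,c_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $T=\lceil\gamma^{-1}\ln2\rceil$. Let $\{\sigma_k\}\subset[0,2]$ have period $2T$, with $\sigma_k=1$ for $\kappa T\le k\le(1-\kappa)T$ and $\sigma_k=0$ for $T\le k\le2T$. Then the periodic solution $a_k\in\mathbb R^2$ of

$$
a_{k+1,j}=(1-j\gamma)(a_{k,j}+\sigma_k),\qquad j=1,2,
$$

satisfies $\|a_k\|\ge c_0T$, and $\|a_k-a_l\|\ge c_0|k-l|$ whenever $|k-l|\le T$.

(Proof) We have $a_{k,j}=\sum_{t\ge1}(1-j\gamma)^t\sigma_{k-t}$. As $\kappa,\gamma\to0$, comparison with Riemann sums shows that $\gamma a_k-\Gamma(k\ln2/T)\to0$, uniformly in $k$ and in $\{\sigma_k\}$. Here $\Gamma$ has period $2\ln2$, and for $0\le t\le\ln2$,

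$$
\Gamma(t)=\big(1-\tfrac23e^{-t},\ \tfrac12-\tfrac25e^{-2t}\big),\qquad \Gamma(t+\ln2)=\big(\tfrac23e^{-t},\ \tfrac25e^{-2t}\big).
$$

The two arcs lie on the parabolas $\Gamma_2=\frac12-\frac9{10}(1-\Gamma_1)^2$ and $\Gamma_2=\frac9{10}\Gamma_1^2$, and they meet only at their endpoints. Hence $\Gamma$ is a simple closed curve that avoids the origin. This proves the bound on $\|a_k\|$.

The one-step increment of $a_{k,2}-a_{k,1}$ is $\gamma(a_{k,1}-2a_{k,2}-\sigma_k)$. It converges uniformly to $\Gamma_1-2\Gamma_2$, which equals $\pm2/15$ at the multiples of $\ln2$. Fix a small $t_0>0$. Within rescaled distance $2t_0$ of such a multiple, this increment eventually has a constant sign and modulus at least $1/10$.

At rescaled distance at least $t_0$ from these multiples, the increment of $a_{k,1}$ converges to $\Gamma_1'$. This derivative has a constant sign on each arc and modulus at least $1/3$. Every interval of rescaled length at most $t_0$ lies in a region of one of these two types, so the second bound holds for such intervals. For rescaled lengths in $[t_0,\ln2]$, it follows from the simplicity of $\Gamma$ and compactness. ∎

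The convergence theorem of [1] assumes that the trajectory satisfies

$$
\|\hat X_\perp^k\|_1\le(1-\rho)\|X_\perp^k\|_1,\qquad \|\bar g^k\|\le\eta\|\nabla f(\bar x^k)\|. \tag{22}
$$

It then permits scale factors up to a bound that contains the factor $\rho/(1-\rho)$. The next theorem shows that this linear dependence on small $\rho$ cannot be improved.

**[Theorem 3]** There are absolute constants $\gamma_0,C_0>0$ such that the following holds on the four-cycle with $0<\gamma\le\gamma_0$. Let $\varphi:[0,1]\to[0,\infty)$ satisfy

$$
\varphi(0)=\lim_{\beta\downarrow0}\varphi(\beta)=0,\qquad \limsup_{\beta\downarrow0}\frac{\varphi(\beta)}{\beta}>\frac{C_0\gamma}{\Lambda}.
$$

Then there are $(\Lambda/3)$-strongly convex functions $f_i:\mathbb R^4\to\mathbb R$ with $\Lambda$-Lipschitz gradients, and initial states, for which the rule $s_k=\varphi(\beta_k)$ generates a periodic sequence with $\bar x^k\ne x^*$ for all $k$. This sequence satisfies (22) with $\rho=\gamma$ and $\eta=1$.

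(Proof) By scaling the functions and the stepsizes inversely, we may assume $\Lambda=3/2$. We use the notation of Lemma 7, and decrease $\gamma_0$ so that $T\ge20$. In this proof, $C$ denotes an absolute constant that is independent of $C_0$.

First, we reduce the iteration by symmetry. The vectors $\xi^1=(1,1,-1,-1)$ and $\xi^2=(1,-1,1,-1)$ satisfy $P\xi^j=(1-j\gamma)\xi^j$. Let $D_i=\operatorname{diag}(\xi_i^1,\xi_i^2,1,1)$. For $v=(y,z)\in\mathbb R^2\times\mathbb R^2$, put

$$
F(v)=\tfrac12\|v\|^2-y_1-y_2+\Psi(v),\qquad f_i(x)=F(D_ix).
$$

If $\nabla\Psi$ is $\frac12$-Lipschitz, these functions have the required curvature bounds. States of the form $\hat x_i^k=D_iv_k$ keep this form, and

$$
v_{k+1}=\operatorname{diag}(1-\gamma,1-2\gamma,1,1)\big(v_k-s_k\nabla F(v_k)\big),\qquad \beta_k=\frac{\|\nabla_zF(v_k)\|}{\|\nabla F(v_k)\|}. \tag{23}
$$

Next, we prescribe the stepsizes. Take a small $\beta'>0$ with $\varphi(\beta')>\frac23C_0\gamma\beta'$. Choose $b\in(0,\beta']$ such that $s:=\varphi(b)\ge\frac12\sup_{[0,\beta']}\varphi$. Then

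$$
\varphi\le2s\ \text{ on }[0,b],\qquad s\ge\tfrac13C_0\gamma b. \tag{24}
$$

We can make $s$ arbitrarily small. The symbols $O$ and $o$ below refer to this limit, with $\gamma$ fixed. Define the $2T$-periodic sequences

$$
\beta_k=b\min\Big\{1,\frac{k}{\kappa T},\frac{(T-k)_+}{\kappa T}\Big\}\quad(0\le k<2T),\qquad s_k=\varphi(\beta_k).
$$

Let $y_k$ be the periodic solution of

$$
y_{k+1,j}=(1-j\gamma)\big(y_{k,j}+s_k(1-y_{k,j})\big).
$$

Lemma 7 applies to $\sigma_k=s_k/s$, and $y_k=sa_k+O(s^2)$. Hence, for small $s$,

$$
\|y_k\|\ge\tfrac12c_0sT,\qquad \|y_k-y_l\|\ge\tfrac12c_0s|k-l|\quad(|k-l|\le T). \tag{25}
$$

Now we prescribe the mean gradients. Their lengths are

$$
u_k=\frac{\beta_k\|y_k-(1,1)\|}{\sqrt{1-\beta_k^2}}=\sqrt2\,\beta_k+o(b).
$$

We choose their directions so that the average state returns exactly to its starting point. The lengths $m_k=s_ku_k$ are at most $3sb$, and their sum over a period is at least $Tsb/2$. On a circle of radius $Tsb/(4\pi)$, consecutive chords of these lengths subtend a total angle of at least $2\pi$. We enlarge the radius until the total is exactly $2\pi$. The chords then form a closed polygon, and each of them subtends an angle of at most $C/T$.

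Let $w_k$ be the unit tangent at the midpoint of the $k$-th arc, which is defined even if $m_k=0$. Then $\sum_km_kw_k=0$ over a period. Put $p_k=u_kw_k$, $z_0=0$ and $z_{k+1}=z_k-s_kp_k$. These sequences are periodic, and

$$
\|p_k\|\le2b,\qquad \|p_{k+1}-p_k\|\le Cb/T,\qquad z_k=O(sb). \tag{26}
$$

It remains to interpolate. At $v_k=(y_k,z_k)$, we prescribe $\nabla\Psi=(0,p_k-z_k)$. At the origin, we prescribe $\nabla\Psi=(0,p_*)$, where $\|p_*\|=3b$. By (24)–(26), any two distinct data points satisfy, for small $s$,

$$
\|\zeta-\zeta'\|\le\frac{Cb}{sT}\|v-v'\|\le\frac{C}{C_0}\|v-v'\|,\qquad |(\zeta+\zeta')^\top(v-v')|=O(sb^2)=o(\|v-v'\|^2).
$$

Choose $C_0$ so that $C/C_0\le1/4$, and then take $s$ small. Lemma 6 applies with $M=1/2$. We obtain $\nabla F(v_k)=(y_k-(1,1),p_k)$, so the prescribed sequence satisfies (23) with $s_k=\varphi(\beta_k)$. It is generated from $X^0=P^{-1}\hat X^0$.

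Finally, $\bar x^k=(0,z_k)$, and

$$
\|\nabla f(\bar x^k)\|=\|\nabla_zF(0,z_k)\|\ge3b-\tfrac32\|z_k\|\ge2b\ge u_k.
$$

Thus $\bar x^k\ne x^*$, and the second inequality of (22) holds with $\eta=1$. The Perron-matrix update multiplies the two $y$-coordinates of every $x_i^k-\bar x^k$ by $1-\gamma$ and $1-2\gamma$, and the other coordinates are zero. This gives the first inequality with $\rho=\gamma$. ∎

In particular, on these networks the rule of [1] has a periodic counterexample whenever $\alpha>C_0\gamma/\Lambda$. The more aggressive rules $\alpha\beta_k^p$ with $0<p<1$ have one for every $\alpha>0$.

## 6. Concluding Remarks

Under Assumption 1, we have determined the best asymptotic worst-case guarantee of a memoryless supervisor on smooth convex problems, including its constant. No bounded function of the current gradients improves on the capped gradient-agreement rules. The cost of this architecture is the exponent $1/2$, whereas a diminishing rule attains $2/3$ up to a logarithm. This worst-case comparison is consistent with the experiments of [1], which concern one strongly convex instance.

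The lower bound of Theorem 1 is an upper limit over $k$. Its instances depend on the time considered, and some of them start from disagreeing states. Theorem 3 gives failure on one fixed strongly convex problem, but only for rules of the form $\varphi(\beta_k)$ on the four-cycle, and with a nonexplicit constant $C_0$.

Two questions remain open. One is whether the cap in Theorem 2 can be removed for all $\alpha<\alpha^*$. The other is the exact constant when $P$ has negative eigenvalues.

## References

[1] Y. Kusunoki, N. Hayashi, T. Hatanaka and K. Tatsumi: Adaptive stepsize rule for consensus optimization by supervisory control architecture; *Transactions of the Institute of Systems, Control and Information Engineers* (2019)

[2] A. Nedić and A. Ozdaglar: Distributed subgradient methods for multi-agent optimization; *IEEE Transactions on Automatic Control*, Vol. 54, No. 1, pp. 48–61 (2009)

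[3] D. Jakovetić, J. Xavier and J. M. F. Moura: Fast distributed gradient methods; *IEEE Transactions on Automatic Control*, Vol. 59, No. 5 (2014)

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich: A unified theory of decentralized SGD with changing topology and local updates; *Proceedings of ICML* (2020)

[5] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He: Lower bounds for anytime acceleration of gradient descent; arXiv:2607.02053 (2026)

[6] Y. Jeong and Y. Hong: Silver rate is sharp for gradient descent; arXiv:2611.30100 (2026)

[7] D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran and P. Bartlett: Gradient diversity: a key ingredient for scalable distributed learning; *Proceedings of AISTATS* (2018)

[8] S. Horváth, K. Mishchenko and P. Richtárik: Adaptive learning rates for faster stochastic gradient methods; arXiv:2208.05287 (2022)

[9] D. Ghaderyan and S. Werner: AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes; arXiv:2504.15196 (2025)

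[10] O. Devolder, F. Glineur and Y. Nesterov: First-order methods of smooth convex optimization with inexact oracle; *Mathematical Programming*, Vol. 146 (2014)

[11] Y. Drori and M. Teboulle: Performance of first-order methods for smooth convex minimization: a novel approach; *Mathematical Programming*, Vol. 145 (2014)

[12] H. K. Khalil: *Nonlinear Systems*, 3rd edition, Prentice Hall (2002)

[13] D. Davis and D. Drusvyatskiy: Stochastic model-based minimization of weakly convex functions; *SIAM Journal on Optimization*, Vol. 29, No. 1 (2019)

[14] O. Shamir and T. Zhang: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes; *Proceedings of ICML* (2013)

[15] B. Goujaud, A. Dieuleveut and A. Taylor: Counter-examples in first-order optimization: a constructive approach; *IEEE Control Systems Letters*, Vol. 7 (2023)

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur: Exact worst-case performance of first-order methods for composite convex optimization; *SIAM Journal on Optimization*, Vol. 27, No. 3 (2017)
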